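\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\om}{\omega}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Optimal Decay of a String with Bounded\\ Piecewise Monotone Kelvin--Voigt Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the decay of smooth solutions of the clamped string
$$
u_{tt}-[u_x+b(x)u_{xt}]_x=0,\qquad x\in(-1,1),\ t>0 .
$$
For $b=x^\alpha\chi_{(0,1)}$ with $0<\alpha<1$, Han, Liu and Zhang proved decay at the rate $t^{-\frac{2-\alpha}{1-\alpha}}$. We treat a class of coefficients that contains every bounded, nonnegative, nontrivial, piecewise monotone $b$, whatever its order of vanishing, as well as many oscillating ones. From integrals of $b$ we construct a function $M(\om)$, and we prove that the decay rate is $\sup_{\om\ge\om_0}\om^{-1}e^{-t/M(\om)}$, from above and from below, up to constant factors in size and in time. Exponential stability holds exactly when $M$ is bounded.

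In particular, the above rate is optimal, and we find the optimal rate for several interfaces with different exponents. If $b$ vanishes on $[-1,0]$ and is positive and nondecreasing on $(0,1]$, exponential stability is equivalent to $b(x)^2\le C\int_0^xb$. We also find the sub-exponential rates caused by logarithmic degeneracy, and the worst rate among all measurable coefficients lying between $x^\beta$ and $x^\alpha$ on $(0,1)$ and vanishing on $(-1,0)$, where $0\le\alpha<\beta\le1$.
\end{abstract}

\section{Introduction}

This paper concerns a vibrating string, parts of which are made of a Kelvin--Voigt material. Its displacement satisfies
\begin{equation}\label{system}
\left\{
\begin{array}{lll}
u_{tt}-[u_x+b(x)u_{xt}]_x=0 &\text{in}& (-1,1)\times\R^+,\\[1mm]
u(-1,t)=u(1,t)=0&\text{in}&\R^+,\\[1mm]
u(x,0)=u_0(x),\quad u_t(x,0)=v_0(x)&\text{in}&(-1,1).
\end{array}\right.
\end{equation}
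The coefficient $b:[-1,1]\to[0,\infty)$ is bounded and measurable, and we make two assumptions on it.
\begin{itemize}
\item[(H1)] The zero set of $b$ is the union of $N\ge0$ pairwise disjoint closed intervals $E_1,\dots,E_N$, different from $[-1,1]$ and possibly reduced to points. On every compact set disjoint from them, $b$ has a positive lower bound.
\item[(H2)] There are $c_0\in(0,1]$ and $\delta>0$ such that
$$b(y)\ge c_0\min\{b(x),|x-y|\}$$
whenever $0<\dist(y,E_j)<\delta$ and $x$ lies between $E_j$ and $y$.
\end{itemize}
Condition (H2) holds on a side of $E_j$ if $b$ is nondecreasing as one moves away from $E_j$. It also holds if $b\ge c\dist(\cdot,E_j)$ there, however much $b$ oscillates. Hence every bounded $b\ge0$ that has finitely many monotone pieces and is not zero a.e.\ satisfies (H1)--(H2), after modification at finitely many points. Both conditions are preserved when $b$ is multiplied by a measurable function lying between two positive constants.

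The stability of \eqref{system} is known to depend on the behavior of $b$ at the interfaces. Chen, Liu and Liu \cite{CLL} showed that a jump destroys exponential stability. In that case the rate is $t^{-2}$ \cite{LR,BT}, and it cannot be improved \cite{ARSVG}. Exponential stability was proved under smoothness conditions in \cite{LL,Zhang}, and for $b=x^\alpha\chi_{(0,1)}$ with $\alpha\ge1$ in \cite{LZ}. For $0<\alpha<1$, the rate $t^{-\frac{3-\alpha}{2(1-\alpha)}}$ of \cite{HLW} was improved to $t^{-\frac{2-\alpha}{1-\alpha}}$ by Han, Liu and Zhang \cite{HLZ}. Their paper is our starting point. It ends with two questions: whether this rate is optimal, and what happens when the damping acts on an interior interval and degenerates with different exponents at its two ends.

Related upper bounds are available for networks \cite{Hassine} and for Timoshenko beams (see \cite{RLZ} and its references), again under power-type conditions on the coefficient. Han, Yu and Zuazua \cite{HYZ} used Bessel functions to obtain the optimal rate for a heat--wave system with power degeneracy. For viscoelastic damping acting at the boundary, optimal rates are expressed through an acoustic impedance in \cite{Stahn,RSS}. For Kelvin--Voigt interfaces in higher dimensions, see \cite{BS}.

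We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of frequency, time and data, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Optimality is understood in the following strong sense.

\begin{definition}
Let $A$ generate a bounded $C_0$-semigroup, with $0\in\rho(A)$. A positive function $\eta$ is the optimal decay rate of $e^{tA}$ if $\|e^{tA}A^{-1}\|\asymp\eta(t)$ for all large $t$.
\end{definition}

Our main result, Theorem \ref{th-main}, replaces the upper bound of \cite{HLZ} for one family of coefficients by a two-sided formula for all coefficients satisfying (H1)--(H2). At frequency $\om$, the string splits into nearly elastic intervals and a viscous remainder. We compute, up to constants, the rate at which each elastic interval loses energy. The longest lifetime $M(\om)$ then governs the resolvent, the eigenvalues near the imaginary axis, and the semigroup.

Both questions of \cite{HLZ} are answered as a special case (Corollary \ref{cor-power}). The formula also gives results that do not follow from the power case. For a nondecreasing profile it yields a necessary and sufficient condition for exponential stability, and rates strictly between polynomial and exponential (Corollary \ref{cor-mono}). It also shows that there is no comparison principle. Among coefficients vanishing on $[-1,0]$, there is one with $x\le b(x)\le1$ on $(0,1]$ whose best polynomial rate is $t^{-5/3}$, which is slower than for both $b=x$ and $b=1$ (Corollary \ref{cor-rough}).

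Several ideas are borrowed. We choose a length scale by normalizing a Gram determinant, as is done in estimates of Weyl functions by Jitomirskaya and Last \cite{JL} and, closest to our use, by Reiffenstein \cite{Reif}. To pass from a large resolvent to a nearby eigenvalue, we adapt the triangular matrix argument of Davies and Simon \cite{DS}. The shape of the decay formula is the one known for normal semigroups \cite{RSS}.

Section 2 contains the preliminaries and the statements. The main theorem is proved in Section 3 and its corollaries in Section 4. Section 5 summarizes the rates.

\section{Main Results and Preliminaries}

Assumptions (H1)--(H2) are in force throughout. Let $\cH=H^1_0(-1,1)\times L^2(-1,1)$ with the norm $\|(u,v)\|^2=\|u'\|_{L^2}^2+\|v\|_{L^2}^2$, and set
$$
\cA(u,v)=\big(v,(u'+bv')'\big),\qquad
D(\cA)=\{(u,v)\in\cH:\ v\in H_0^1,\ u'+bv'\in H^1\}.
$$
System \eqref{system} reads $U_t=\cA U$, and integration by parts gives
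\begin{equation}\label{dissi}
\Re\langle\cA U,U\rangle=-\int_{-1}^1b|v'|^2dx .
\end{equation}
For real $\om\neq0$ put
$$
\mu=\mu_\om=\frac1{1+i\om b},\qquad q=q_\om=\frac{\om^2b}{1+\om^2b^2}\le\min\Big\{\frac{|\om|}2,\ \frac1b,\ \om^2b\Big\}.
$$
In terms of the stress $T=u'+bv'$, the equation $(i\om-\cA)(u,v)=(f,g)$ is equivalent to $u=(v+f)/(i\om)$ together with
\begin{equation}\label{ode}
T'=i\om v-g,\qquad v'=\mu\,(i\om T-f'),\qquad v(\pm1)=0 .
\end{equation}

\begin{lemma}\label{l-gen}
The operator $\cA$ generates a contraction semigroup, and $i\R\subset\rho(\cA)$. With $\bar b=\|b\|_{L^\infty}$, one has $\|e^{t\cA}\cA^{-1}\|\ge\bar b\,e^{-t/\bar b}$ for $t\ge0$.
\end{lemma}

\begin{proof}
The equation $\cA(u,v)=(f,g)$ has the unique solution $v=f$, $u'=\int_{-1}^xg-bf'+c$, where $c$ is fixed by $\int_{-1}^1u'=0$. So $0\in\rho(\cA)$, and the Lumer--Phillips theorem applies.

Let $\om\ne0$. If $f=g=0$ in \eqref{ode}, then \eqref{dissi} gives $v'=0$ on an interval where $b>0$. Hence $T=v=0$ there, and so everywhere. By the Fredholm alternative for \eqref{ode}, $i\om\in\rho(\cA)$.

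Finally, choose $f_n\in H_0^1$ whose derivatives are orthonormal in $L^2$, with $f_n'=0$ outside $\{b>\bar b-1/n\}$. Then $f_n\to0$ in $L^2$ and $\int bf_n'\to0$. By the formula above, $U_n=\cA^{-1}(f_n,0)$ satisfies $U_n+\bar b(f_n,0)\to0$. Thus $\|U_n\|\to\bar b$ and $(\cA+1/\bar b)U_n\to0$, so that $\|e^{t\cA}U_n\|\to\bar be^{-t/\bar b}$.
\end{proof}

We need two abstract tools, for which we claim no priority. The first is in the spirit of \cite{BT,RSS}, and its proof pairs an orbit with an adjoint orbit as in \cite{HS}. The second is a local form of the inequality of \cite{DS}. Both are proved at the end of Section 3.

\begin{lemma}\label{l-decay}
Let $A$ generate a contraction semigroup on a Hilbert space, with $i\R\subset\rho(A)$. Put $r(s)=\min\{1,\|(is-A)^{-1}\|^{-1}\}$. Then there is $C$ such that
$$
\|e^{3tA}A^{-1}\|\le C\sup_{s\in\R}\frac{e^{-tr(s)/2}}{1+|s|},\qquad t\ge1 .
$$
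\end{lemma}

\begin{lemma}\label{l-rank}
Let $A$ generate a contraction semigroup on a Hilbert space, with $0\in\rho(A)$. Suppose that $(I-A)^{-1}$ is within distance $1/8$ of an operator of rank at most $n$. Then
$$\|A^{-1}\|\le C_n\Big(1+\frac1{\dist(0,\sigma_p(A))}\Big),$$
where $C_n$ depends only on $n$, and $\dist(0,\emptyset)=\infty$.
\end{lemma}

We now construct $M$. For $\om>0$, let $I_j$ be the closure of the connected component of $\{b\le1/\om\}$ that contains $E_j$, and put
$$
J_j=\{x\in[-1,1]:\dist(x,I_j)\le1/\om\},\qquad \Omega=[-1,1]\setminus\bigcup_jJ_j .
$$
An endpoint $p\ne\pm1$ of $J_j$ is called a \emph{free end}, and $n_p=\pm1$ denotes the outward direction there. By (H1), $J_j$ shrinks to $E_j$ as $\om\to\infty$. So for large $\om$ the $J_j$ are disjoint, and each lies within $\delta/2$ of $E_j$ and has at least one free end. Moreover, there is a fixed $\delta_1>0$ such that the intervals $\{p+n_ps:0<s\le\delta_1\}$ are disjoint and contained in $\Omega$. For $0\le s,\ell\le\delta_1$ and $k=0,1,2$, set
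$$
q^p(s)=q_\om(p+n_ps),\qquad m_k(\ell)=\int_0^\ell(\om s)^kq^p(s)\,ds,
$$
\begin{equation}\label{D}
D(\ell)=m_0(\ell)m_2(\ell)-m_1(\ell)^2=\om^2\iint_{0<s'<s<\ell}(s-s')^2q^p(s)q^p(s')\,ds'ds .
\end{equation}

\begin{lemma}\label{l-geom}
The following statements hold for all large $\om$.
\begin{itemize}
\item[(i)] On $\Omega$ one has $\om b\ge c_0/2$, and hence $q\asymp1/b\gtrsim1$.
\item[(ii)] For each free end $p$ there is a unique $\ell_p\in(0,\delta_1)$ with $D(\ell_p)=1$, and $\ell_p\lesssim\om^{-1/2}$.
\item[(iii)] If $q^p\le h$ on an interval $S\subset(0,\ell_p)$, then $(\int_Sq^p)^4\le24h^2/\om^2$.
\item[(iv)] Write $m_k=m_k(\ell_p)$ and $\kappa_p=1/m_2$. Then $m_0\le2$, $\om\ell_pm_0\ge1$, and
\begin{equation}\label{kappa}
\kappa_p=\min_{\tau\in\R}\int_0^{\ell_p}(1-\tau s)^2q^p(s)\,ds,\qquad \om^{-1}\lesssim\kappa_p\le2 .
\end{equation}
The minimum is attained at $\tau=\om m_1/m_2$.
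\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $y\in\Omega$ with $\dist(y,E_j)<\delta$. By the definition of $I_j$, there is a point $x$ between $E_j$ and $y$ with $b(x)>1/\om$ and $\dist(x,I_j)\le1/(2\om)$. Then $|x-y|\ge1/(2\om)$, and (H2) applies. For the other points of $\Omega$ use (H1).

(ii) By (i) and \eqref{D}, $D$ is continuous and strictly increasing, and $D(\ell)\gtrsim\om^2\ell^4$.

(iii) Let $m=\int_Sq^p$. Among densities of mass $m$ bounded by $h$, the second moment about $s'$ is smallest for the density $h$ on an interval centered at $s'$. So $\int_S(s-s')^2q^p(s)ds\ge m^3/(12h^2)$, and \eqref{D} gives $1\ge\om^2m^4/(24h^2)$.

(iv) Taking $h=\om/2$ in (iii) gives $m_0\le2$. Also $1\le m_0m_2\le(\om\ell_pm_0)^2$. The minimum in \eqref{kappa} equals $m_0-m_1^2/m_2=1/m_2$. It is at most $m_0$, and by (i) it is $\gtrsim\ell_p\ge1/(2\om)$.
\end{proof}

We define the \emph{absorption} $K_j$ of $J_j$ and the \emph{lifetime} $M$ by
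\begin{equation}\label{M}
K_j(\om)=\int_{J_j}q_\om\,dx+\sum_{p\text{ free end of }J_j}\kappa_p,\qquad
M(\om)=\max\Big\{1,\frac{|J_1|}{K_1},\dots,\frac{|J_N|}{K_N}\Big\}.
\end{equation}
These quantities are computed from $b$ by integration, without solving a differential equation.

\begin{theorem}\label{th-main}
Let $b$ be bounded and satisfy {\rm(H1)--(H2)}, and let $\om_0$ be large enough. There are $c,C>0$ such that the following statements hold.
\begin{itemize}
\item[(i)] $\|(i\om-\cA)^{-1}\|\le CM(|\om|)$ for $|\om|\ge\om_0$.
\item[(ii)] If $\om\ge\om_0$ and $M(\om)\ge C$, then $\cA$ has an eigenvalue $\lambda$ with
$$-C/M(\om)\le\Re\lambda<0,\qquad \om-1\le\Im\lambda\le2\om+1 .$$
\item[(iii)] For all $t\ge0$,
\begin{equation}\label{law}
c\,\Phi(Ct)\le\|e^{t\cA}\cA^{-1}\|\le C\,\Phi(ct),\qquad\text{where}\quad
\Phi(t)=\sup_{\om\ge\om_0}\frac{e^{-t/M(\om)}}{\om}.
\end{equation}
\item[(iv)] The semigroup $e^{t\cA}$ is exponentially stable if and only if $M$ is bounded on $[\om_0,\infty)$.
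\end{itemize}
\end{theorem}

\begin{corollary}\label{cor-power}
Assume {\rm(H1)}. On each side of each $E_j$ that lies in $(-1,1)$, suppose that $b\asymp\dist(\cdot,E_j)^\alpha$ near $E_j$, with an exponent $\alpha\ge0$ depending on the side. Let $\alpha_j$ be the largest exponent attached to $E_j$, and let $\alpha_*=\min\{\alpha_j:|E_j|>0\}$, with $\min\emptyset=\infty$.

If $\alpha_*<1$, the optimal decay rate is $t^{-\frac{2-\alpha_*}{1-\alpha_*}}$. If $\alpha_*\ge1$, the semigroup is exponentially stable.
\end{corollary}

For $b=x^\alpha\chi_{(0,1]}$ we have $\alpha_*=\alpha$. For $b\asymp(x-x_1)^\alpha(x_2-x)^\beta\chi_{(x_1,x_2)}$ with $-1<x_1<x_2<1$ we have $\alpha_*=\min\{\alpha,\beta\}$. This answers the two questions of \cite{HLZ}.

\begin{corollary}\label{cor-mono}
Let $b=0$ on $[-1,0]$, and let $b$ be positive, bounded and nondecreasing on $(0,1]$. Put $x_\om=\sup\{x:b(x)\le1/\om\}$. Then
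\begin{equation}\label{k}
M(\om)\asymp1+\frac1{k(\om)},\qquad
k(\om)=\inf_{x_\om<x\le1}\Big\{\int_0^xq_\om\,dy+\frac1{\om(x-x_\om)}\Big\}.
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] The semigroup is exponentially stable if and only if $b(x)^2\le C\int_0^xb(y)\,dy$ for some $C$ and all $x\in(0,1]$.
\item[(b)] If $b(x)/x^\alpha$ is nonincreasing for some $\alpha\in[0,1)$, the optimal decay rate is $y_t/t$, where $y_t>0$ solves $b(y_t)=ty_t$.
\item[(c)] If $b(x)=x\,(\gamma+\log\frac1x)^\gamma$ on $(0,1]$ with $\gamma>0$, then for large $t$
$$
\exp\big(-C(t\log t)^{\frac1{1+\gamma}}\big)\le\|e^{t\cA}\cA^{-1}\|\le\exp\big(-c(t\log t)^{\frac1{1+\gamma}}\big).
$$
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor-rough}
Let $0\le\alpha\le\beta\le1$ with $\alpha<1$. Let $b$ be measurable, with $b=0$ on $[-1,0]$ and $cx^\beta\le b(x)\le Cx^\alpha$ on $(0,1]$ for some $c,C>0$. Then
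$$
\|e^{t\cA}\cA^{-1}\|\lesssim t^{-\gamma}\quad(t\ge1),\qquad \gamma=\frac{6-2\alpha-\beta}{3(1-\alpha)} .
$$
There is such a coefficient, with $c=C=1$, for which $\limsup_{t\to\infty}t^\gamma\|e^{t\cA}\cA^{-1}\|>0$.
\end{corollary}

\section{Estimates for the Resolvent Operator (Proof of Theorem \ref{th-main})}

We bound the resolvent from above and then from below. Next we show that it can be large only near an eigenvalue. Throughout, $\om\ge\om_0\ge2$ and $\om_0$ is large.

\subsection{The upper bound}

Let $U=(u,v)\in D(\cA)$ and $F=(f,g)=(i\om-\cA)U$. Put
$$
W=(T,v),\qquad h=|f'|+|g|,\qquad \Delta=\|F\|\,\|U\|+\|F\|^2 .
$$
We have $q=\om^2b|\mu|^2$ and $b|\mu|^2\le1/(2\om)$. So \eqref{dissi} and \eqref{ode} give
\begin{equation}\label{diss2}
\int_{-1}^1b|v'|^2\le\Delta,\qquad\int_{-1}^1q|T|^2\le2\Delta .
\end{equation}
We record three more consequences of \eqref{ode}. The first two are
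\begin{equation}\label{uprime}
u'=\mu T+\mu bf',\qquad |\mu b|\le1/\om,
\end{equation}
and Taylor's formula
\begin{equation}\label{taylor}
T(x)=T(x_0)+i\om(x-x_0)v(x_0)+i\om\int_{x_0}^x(x-y)v'(y)\,dy-\int_{x_0}^xg\,dy .
\end{equation}
For the third, write $v'=i\om T+i\om(\mu-1)T-\mu f'$ and differentiate $|W|^2=|T|^2+|v|^2$. The term $i\om(v\overline T+T\overline v)$ is purely imaginary, so
\begin{equation}\label{gron}
\big||W|'\big|\le\om|1-\mu|\,|W|+h\le\om|W|+h\qquad\text{a.e.}
\end{equation}

\begin{lemma}\label{l-visc}
At each free end $p$,
\begin{equation}\label{trace}
\kappa_p|T(p)|^2+|v(p)|^2\lesssim\Delta .
\end{equation}
Moreover,
\begin{equation}\label{visc}
\int_\Omega(|u'|^2+|v|^2)\lesssim\om^{-1/2}\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Use \eqref{taylor} with $x_0=p$ and $x=p+n_ps$, $0<s<\ell_p$. Since $1/q\lesssim b$ on $\Omega$, the Cauchy--Schwarz inequality and \eqref{diss2} give
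$$
\Big|\om\int_p^x(x-y)v'(y)\,dy\Big|^2\lesssim\Delta\,\om^2\int_0^s(s-s')^2q^p(s')\,ds' .
$$
The integral of the right side against $q^p(s)\,ds$ is $\Delta D(\ell_p)=\Delta$. Using also \eqref{diss2} and $m_0\le2$, we obtain
$$
Q:=\int_0^{\ell_p}\big|T(p)+in_p\om s\,v(p)\big|^2q^p(s)\,ds\lesssim\Delta .
$$
Now $Q$ is the Hermitian form with matrix $\left(\begin{smallmatrix}m_0&m_1\\m_1&m_2\end{smallmatrix}\right)$ evaluated at $(T(p),in_pv(p))$. This matrix has determinant one. Completing the square in either variable gives $Q\ge|T(p)|^2/m_2$ and $Q\ge|v(p)|^2/m_0$. This proves \eqref{trace}.

On $\Omega$ we have $b\gtrsim1/\om$. Since $u'=(v'+f')/(i\om)$, it follows that $\int_\Omega|u'|^2\lesssim\Delta/\om$. Next, multiply $i\om v=T'+g$ by $\overline v$ and integrate by parts on each component of $\Omega$. This gives
$$
\om\int_\Omega|v|^2\le\sum_p|T(p)v(p)|+\int_\Omega|T||v'|+\|F\|\,\|U\| .
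$$
By \eqref{diss2} and $1/b\lesssim q$, the integral on the right is $\lesssim\Delta$. By \eqref{trace} and $\kappa_p\gtrsim1/\om$, the sum is $\lesssim\om^{1/2}\Delta$.
\end{proof}

The dissipation controls only the component $T$ of $W$. The next lemma uses (H2) to rule out a concentration of the damping at the nodes of $T$.

\begin{lemma}\label{l-equi}
For each $j$, one has $\int_{J_j}q|W|^2\lesssim\Delta$.
\end{lemma}

\begin{proof}
Since $q=0$ on $E_j$, by symmetry it suffices to integrate from $\max E_j$ to a right free end $p$. The right endpoint of $I_j$ is $p-1/\om$.

\medskip\noindent\textbf{Step I.} Let $\max E_j<x<p-\frac6{5\om}$. Put $x_0=x+\frac1{10\om}$ and $Q_x=[x_0,x_0+\frac1{10\om}]\subset I_j$. By \eqref{taylor} and \eqref{ode}, for $y\in Q_x$,
$$
|T(x_0)+i\om(y-x_0)v(x_0)|\le|T(y)|+\int_{Q_x}(\om|T|+h).
$$
The mean square of the left side over $Q_x$ is $\gtrsim|W(x_0)|^2$. Applying \eqref{gron} on $[x,x_0]$, we get
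$$
|W(x)|^2\lesssim\om\int_{Q_x}|T|^2+\om^{-1}\|F\|^2 .
$$
For $y\in Q_x$, both $b(x)$ and $b(y)$ are at most $1/\om$. So (H2) gives $b(y)\ge c_0b(x)/10$, and therefore $q(y)\ge\om^2b(y)/2\gtrsim q(x)$. Since $q\le\om/2$,
$$
q(x)|W(x)|^2\lesssim\om\int_{Q_x}q|T|^2+\|F\|^2 .
$$
By Fubini's theorem and \eqref{diss2}, the integral over this range of $x$ is $\lesssim\Delta$.

\medskip\noindent\textbf{Step II.} Let $x\in J_j$ with $p-\frac6{5\om}\le x\le p$. By \eqref{taylor}, \eqref{ode} and the bound for $v(p)$ in \eqref{trace},
$$
|T(x)-T(p)|\le\om^2\int_x^p(y-x)|T(y)|\,dy+C\sqrt\Delta .
$$
Iterating this Volterra inequality for the function $|T(x)-T(p)|+|T(p)|$ gives
$$
|T(x)-T(p)|+|T(p)|\le\big(|T(p)|+C\sqrt\Delta\big)\cosh\big(\om(p-x)\big).
$$
As $\cosh(6/5)<2$, we conclude that $|T(p)|\lesssim|T(x)|+\sqrt\Delta$. By \eqref{gron} and \eqref{trace},
$$|W(x)|\lesssim|W(p)|+\|F\|\lesssim|T(x)|+\sqrt\Delta .$$
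The integral of $q$ over this range is at most $3/5$, so \eqref{diss2} completes the proof.
\end{proof}

\begin{lemma}\label{l-cav}
For each $j$,
\begin{equation}\label{cav}
\min\{1,K_j\}\sup_{J_j}|W|^2\lesssim\Delta,\qquad
|J_j|\sup_{J_j}|W|^2\lesssim\int_{J_j}|W|^2+\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Almost everywhere on $I_j$ we have $\om|1-\mu|=q/|\mu|\le\sqrt2\,q$. Also $|J_j\setminus I_j|\le2/\om$. Let $J'\subset J_j$ be an interval with $\int_{J'}q\le1$. Then $\int_{J'}\om|1-\mu|\le\sqrt2+2$, and \eqref{gron} gives
\begin{equation}\label{harn}
\sup_{J'}|W|^2\lesssim\inf_{J'}|W|^2+\|F\|^2 .
\end{equation}
Put $a=\int_{J_j}q$. Every point of $J_j$ belongs to an interval $J'\subset J_j$ with $\int_{J'}q=\min\{1,a\}$. By \eqref{harn} and Lemma \ref{l-equi},
$$\min\{1,a\}\sup_{J_j}|W|^2\lesssim\Delta .$$
If $a\ge1$, both claims follow. If $a<1$, then \eqref{harn} holds with $J'=J_j$, which gives the second claim. Together with \eqref{trace} and $\kappa_p\le2$, it also gives $\kappa_p\sup_{J_j}|W|^2\lesssim\Delta$ for each free end $p$ of $J_j$. The first claim follows by addition.
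\end{proof}

Combining \eqref{uprime}, \eqref{visc} and \eqref{cav}, we obtain
$$
\|U\|^2\lesssim\sum_j|J_j|\sup_{J_j}|W|^2+\Delta\lesssim M(\om)\big(\|F\|\,\|U\|+\|F\|^2\big).
$$
Since $M\ge1$, this gives $\|U\|\lesssim M(\om)\|F\|$. Negative frequencies are handled by complex conjugation. This proves Theorem \ref{th-main}(i).

\subsection{The lower bound}

\begin{lemma}\label{l-lower}
There is $\Lambda$ such that, whenever $M(\om)\ge\Lambda$, one has $\|(i\nu-\cA)^{-1}\|\gtrsim M(\om)$ for some $\nu\in[\om,2\om]$.
\end{lemma}

\begin{proof}
Choose $j$ with $M(\om)=|J_j|/K_j$, and write $J=J_j=[p_-,p_+]$ and $K=K_j$. We have $|J|\le2$ and $K\gtrsim1/\om$. So for $\Lambda$ large,
$$K\le1,\qquad\om|J|\ge40 .$$
The objects $J$, $q^p$, $\ell_p$, $m_k$ always refer to the frequency $\om$. For $\nu\in[\om,2\om]$ we have $q_\om\le q_\nu\le4q_\om$. We shall build a real test function $\phi$.

\medskip\noindent\textbf{Step I: outside $J$.} For a free end $p$ of $J$, put
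$$
\psi_p(s)=\om^2\kappa_p\int_s^{\ell_p}(s'-s)\,s'q^p(s')\,ds',\qquad0\le s\le\ell_p .
$$
Then $\psi_p(0)=1$, $\psi_p(\ell_p)=\psi_p'(\ell_p)=0$ and $\psi_p''=\om^2\kappa_p\,s\,q^p$. By the Cauchy--Schwarz inequality,
$\psi_p(s)^2\le\om^2\kappa_p\int_s^{\ell_p}(s'-s)^2q^p(s')\,ds'$. Since $D(\ell_p)=1$, we get
\begin{equation}\label{tail}
\int_0^{\ell_p}\frac{|\psi_p''|^2}{q^p}=\om^2\kappa_p,\qquad\int_0^{\ell_p}q^p\psi_p^2\le\kappa_p .
\end{equation}

\medskip\noindent\textbf{Step II: inside $J$.} Put $\beta_\pm=\pm\psi_{p_\pm}'(0)$ if $p_\pm$ is a free end, and $\beta_\pm=0$ otherwise. We look for $\nu$ and a real $\phi\neq0$ with
\begin{equation}\label{SL}
\phi''+\nu^2(\Re\mu_\nu)\,\phi=0\ \text{ in }J,\qquad\phi'(p_\pm)=\beta_\pm\phi(p_\pm).
\end{equation}
Use the Pr\"ufer variables $\phi=P\cos\theta$, $\phi'=-\nu P\sin\theta$. The equation becomes
$$
\theta'=\nu-w\cos^2\theta,\qquad P'=-wP\sin\theta\cos\theta,\qquad w=\nu(1-\Re\mu_\nu)=\nu bq_\nu .
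$$
Here $0\le w\le\nu$, and $w\le8q_\om$ a.e.\ on $I_j$. Thus $\int_Jw\le8K+4\le12$.

Let $\theta_\pm(\nu)=-\arctan(\beta_\pm/\nu)$, and start from $\theta(p_-)=\theta_-(\nu)$, $P(p_-)=1$. The function $\nu\mapsto\theta(p_+)-\theta_+(\nu)$ is continuous and differs from $\nu|J|$ by at most $12+\pi$. Since $\om|J|\ge40$, it takes a value in $\pi\mathbb Z$ at some $\nu\in[\om,2\om]$. For this $\nu$, \eqref{SL} holds.

We have $P\asymp1$ and $0\le\theta'\le\nu$. Hence $\nu\int_J\sin^2\theta\ge\int_J\theta'\sin^2\theta\ge(\nu|J|-13)/2$, and so
\begin{equation}\label{size}
\sup_J|\phi|\lesssim1,\qquad\int_J|\phi'|^2\gtrsim\om^2|J| .
\end{equation}

\medskip\noindent\textbf{Step III: duality.} Extend $\phi$ by $\phi(p+n_ps)=\phi(p)\psi_p(s)$ for $0<s<\ell_p$ at the free ends of $J$, and by zero elsewhere. Then $\phi\in H^2(-1,1)$ and $\phi'(\pm1)=0$.

Let $\mathcal E=\phi''+\nu^2\mu_\nu\phi$. On $J$ we have $\mathcal E=-i\nu q_\nu\phi$. On $\Omega$ we have $\nu|\mu_\nu|\le1/b\lesssim q_\om$, so $|\mathcal E|\lesssim|\phi''|+\om q_\om|\phi|$ there. Thus $\mathcal E$ vanishes where $b=0$, and by \eqref{tail} and \eqref{size},
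$$
\int_{\{b>0\}}\frac{|\mathcal E|^2}{q_\nu}\lesssim\om^2K .
$$
Let $(u,v)=(i\nu-\cA)^{-1}(0,\phi')$, with stress $T$. By \eqref{ode} and integration by parts,
$$
\|\phi'\|_{L^2}^2=\int_{-1}^1(i\nu v-T')\phi'=\int_{-1}^1(-i\nu v'\phi+T\phi'')=\int_{-1}^1T\mathcal E .
$$
By \eqref{dissi}, $\int q_\nu|T|^2=\int b|v'|^2\le\|(i\nu-\cA)^{-1}\|\,\|\phi'\|_{L^2}^2$. The Cauchy--Schwarz inequality now gives
$$\|\phi'\|_{L^2}^2\lesssim\om^2K\,\|(i\nu-\cA)^{-1}\| ,$$
and \eqref{size} completes the proof.
\end{proof}

\subsection{Eigenvalues and decay}

\begin{lemma}\label{l-eig}
For $\om\ge\om_0$, one has $\|(i\om-\cA)^{-1}\|\lesssim1+\dist(i\om,\sigma_p(\cA))^{-1}$.
\end{lemma}

\begin{proof}
Let $F_0\in\cH$ and $U=(1+i\om-\cA)^{-1}F_0$. Then $\|U\|\le\|F_0\|$ and $(i\om-\cA)U=F_0-U$. So the estimates of Section 3.1 apply, with $\Delta\le6\|F_0\|^2$. Since $|\mu|^2+bq=1$, \eqref{diss2} and \eqref{uprime} give $\int|T|^2\lesssim\|F_0\|^2$. By the second estimate in \eqref{cav},
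$$
|W(x)|^2\lesssim|J_j|^{-1}\|F_0\|^2,\qquad x\in J_j .
$$
Define the linear map $L_\om:\cH\to L^2\times L^2$ by $L_\om F_0=\chi_{\bigcup_jJ_j}\,(\mu T,v)$. Its squared Hilbert--Schmidt norm is the integral over $\bigcup_jJ_j$ of the squared norms of the functionals $F_0\mapsto\mu(x)T(x)$ and $F_0\mapsto v(x)$. This is bounded independently of $\om$. Hence $L_\om$ is within $1/16$ of an operator whose rank is at most some $n$ independent of $\om$.

Let $\iota(u,v)=(u',v)$, an isometry of $\cH$ into $L^2\times L^2$. By \eqref{uprime} and \eqref{visc},
$$\|\iota(1+i\om-\cA)^{-1}-L_\om\|\lesssim\om^{-1/4}.$$
Composing with $\iota^*$, we see that for $\om_0$ large, $(1+i\om-\cA)^{-1}$ is within $1/8$ of an operator of rank at most $n$. Now apply Lemma \ref{l-rank} to $\cA-i\om$.
\end{proof}

We can now finish the proof of Theorem \ref{th-main}. Enlarge $\Lambda$ if necessary. If $M(\om)\ge\Lambda$, Lemmas \ref{l-lower} and \ref{l-eig} give $\nu\in[\om,2\om]$ and an eigenvalue $\lambda$ with $|\lambda-i\nu|\le C/M(\om)\le1$. This proves (ii).

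Testing on the corresponding eigenvector gives
$$
\|e^{t\cA}\cA^{-1}\|\ge\frac{e^{t\Re\lambda}}{|\lambda|}\ge\frac{e^{-Ct/M(\om)}}{3\om}.
$$
If instead $M(\om)<\Lambda$, then $\om^{-1}e^{-Ct/M(\om)}\le e^{-t/\bar b}$ provided $C\ge\Lambda/\bar b$, and Lemma \ref{l-gen} applies. This proves the lower bound in \eqref{law}.

For the upper bound we use Lemma \ref{l-decay}. By (i), $r(s)\gtrsim1/M(|s|)$ for $|s|\ge\om_0$. By Lemma \ref{l-gen}, $r(s)\gtrsim1\ge1/M(\om_0)$ for $|s|\le\om_0$. This gives the bound for $t\ge3$, and it is trivial for $t\le3$. So (iii) holds.

If $M$ is bounded, then (i) and the Gearhart--Pr\"uss theorem \cite{Pruss} give exponential stability. (That theorem states that a contraction semigroup on a Hilbert space is exponentially stable if its resolvent exists and is bounded on $i\R$.) If $M$ is unbounded, then (ii) gives eigenvalues whose real parts tend to zero. This proves (iv). \hfill$\square$

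\medskip
It remains to prove the two abstract lemmas.

\begin{proof}[Proof of Lemma \ref{l-decay}]
Write $S(\tau)=e^{\tau A}$ and $R(z)=(z-A)^{-1}$, and fix $t\ge1$. The function $r$ is $1$-Lipschitz. Let
$$\Sigma=\{z=\sigma+is:\ 1/t-r(s)/2\le\sigma\le1/t\}.$$
We claim that $\Sigma\subset\rho(A)$ and $\|R(z)\|\le2t$ on $\Sigma$. This is clear if $\sigma\ge1/(2t)$. Otherwise $r(s)>1/t$ and $|\sigma|\le r(s)/2$, and a Neumann series at $is$ gives $\|R(z)\|\le2/r(s)\le 2t$. Since $zR(z)A^{-1}=R(z)+A^{-1}$, it follows that
\begin{equation}\label{RA}
\|R(z)A^{-1}\|\lesssim\frac t{1+|s|},\qquad z\in\Sigma .
\end{equation}

Let $x,y$ be unit vectors, and put $G(z)=t^{-1}\int_0^te^{(t-\tau)z}S(\tau)\,d\tau$. By Plancherel's theorem, the squared $L^2$ norms of $G(z)x$ and $G(z)^*y$ on the line $\Re z=1/t$ are $\lesssim1/t$. To the left of this line, both functions are the Poisson integrals of their values on it. The Hardy--Littlewood maximal theorem therefore gives
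\begin{equation}\label{max}
\int_\R\sup_{\sigma\le1/t}\big(\|G(\sigma+is)x\|^2+\|G(\sigma+is)^*y\|^2\big)\,ds\lesssim\frac1t .
\end{equation}

Let $S_t=t^{-1}\chi_{[0,t]}S$. The convolution $S_t*S*S_t$ is bounded and strongly continuous, and equals $S(\tau)$ for $\tau\ge2t$. Its Laplace transform is $e^{-2tz}G(z)R(z)G(z)$. Inversion gives the absolutely convergent integral
$$
\langle S(3t)A^{-1}x,y\rangle=\frac1{2\pi i}\int_{\Re z=1/t}e^{tz}\big\langle R(z)A^{-1}G(z)x,G(z)^*y\big\rangle\,dz .
$$
Since $G$ is bounded on $\Sigma$, \eqref{RA} allows us to move the contour to the left boundary of $\Sigma$. There $|e^{tz}|=e^{1-tr(s)/2}$ and $|dz|\le2\,ds$. The result follows from \eqref{RA} and \eqref{max}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l-rank}]
Write $B=(I-A)^{-1}=L+S$ with $\operatorname{rank}L\le n$ and $\|S\|\le1/8$. Then $\|B\|\le1$ and $(I-B)^{-1}=I-A^{-1}$. By the analytic Fredholm theorem, the spectrum of $B$ in $\{|\zeta|\ge1/4\}$ consists of finitely many eigenvalues of finite algebraic multiplicity. Let $X$ be the corresponding spectral subspace and $m=\dim X$. With respect to $X\oplus X^\perp$, the operator $B$ is upper triangular. Call its diagonal blocks $B_1$ and $B_2$.

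The singular values of $B_1$ are at most $1$, and all but at most $n$ of them are at most $1/8$. Hence $4^{-m}\le|\det B_1|\le8^{n-m}$, so $m\le3n$. Since $B_1$ is a contraction, $Y=(I-B_1)^{-1}$ satisfies $Y+Y^*\ge0$. Take an orthonormal basis in which $Y$ is upper triangular. For $k<l$ we then have
$$|Y_{kl}|=|(Y+Y^*)_{kl}|\le2\max_i|Y_{ii}| .$$
Each $Y_{ii}$ equals $1-1/\lambda$ for some $\lambda\in\sigma_p(A)$. Therefore $\|Y\|\le6n\,(1+\dist(0,\sigma_p(A))^{-1})$.

The block $B_2$ is similar to the restriction of $B$ to the complementary spectral subspace, so its spectrum lies in $\{|\zeta|<1/4\}$. Write $B_2=L_2+S_2$ with the compressions of $L$ and $S$, and put
$$Z(\zeta)=(\zeta-S_2)^{-1}L_2,\qquad \varphi(\zeta)=\det(I-Z(\zeta)).$$
For $|\zeta|>1/4$ the operator $Z(\zeta)$ has rank at most $n$ and norm at most $9$. The function $\varphi$ is holomorphic and zero-free there, with $|\varphi|\le10^n$ and $\varphi(\infty)=1$. Harnack's inequality for $\log(10^n/|\varphi|)$ gives $|\varphi(1)|\ge10^{-n}$.

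Now apply Cramer's rule on the span of the ranges of $Z(1)$ and $Z(1)^*$. This subspace reduces $Z(1)$ and has dimension at most $2n$, and $Z(1)$ vanishes on its orthogonal complement. We get $\|(I-Z(1))^{-1}\|\le C_n$. Since $I-B_2=(I-S_2)(I-Z(1))$, also $\|(I-B_2)^{-1}\|\le C_n$. Inverting the block triangular operator $I-B$ gives $\|(I-B)^{-1}\|\le C_n(1+\|Y\|)$, as required.
\end{proof}

\section{Explicit Decay Rates (Proofs of the Corollaries)}

We shall use that $\sup_{\om\ge\om_0}\om^{-1}\exp(-ct\om^{-\theta})\asymp t^{-1/\theta}$ for large $t$, for any fixed $c,\theta>0$.

\begin{proof}[Proof of Corollary \ref{cor-power}]
Condition (H2) clearly holds. Consider a side of $E_j$ with exponent $\alpha$. Let $x$ be the distance to $E_j$, and let $x=p$ be the free end.

Suppose $\alpha\ge1$. Then $I_j$ contains the points with $0<x<c\,\om^{-1/\alpha}$, where $q\asymp\om^2x^\alpha$. So $K_j\gtrsim\om^{1-1/\alpha}\ge1$.

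Suppose $\alpha<1$. Then $p\asymp1/\om$ and $q^p(s)\asymp(s+1/\om)^{-\alpha}$ on $(0,\ell_p)$. Since $\ell_p\ge1/(2\om)$, formula \eqref{D} gives $1\asymp\om^2\ell_p^{4-2\alpha}$, and $m_2\asymp\om^2\ell_p^{3-\alpha}$. Hence
$$\kappa_p\asymp\om^{-\frac{1-\alpha}{2-\alpha}},\qquad\int_0^pq\le\int_0^p\frac1b\lesssim\om^{\alpha-1}\lesssim\kappa_p .$$

Consequently $|J_j|/K_j\lesssim1$ if $\alpha_j\ge1$, while
$$|J_j|/K_j\asymp(|E_j|+1/\om)\,\om^{\frac{1-\alpha_j}{2-\alpha_j}}\qquad\text{if }\alpha_j<1 .$$
So $M\asymp\om^{\frac{1-\alpha_*}{2-\alpha_*}}$ if $\alpha_*<1$, and $M$ is bounded otherwise. Apply Theorem \ref{th-main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-mono}]
Here $N=1$, $|J_1|\asymp1$, and the free end is $p=x_\om+1/\om$. Beyond $x_\om$ we have $\om b>1$, so $q^p$ is nonincreasing. Thus $q^p\chi_{(0,\ell_p)}=\int\chi_{(0,y)}\,d\eta(y)$ a.e.\ for a positive measure $\eta$, and $m_k=\frac{\om^k}{k+1}\int y^{k+1}d\eta$. The Cauchy--Schwarz inequality gives $m_1^2\le\frac34m_0m_2$. Therefore $1\le m_0m_2\le4$, and
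$$K_1\asymp K':=\int_0^{p+\ell_p}q .$$

Taking $x=p+\ell_p$ in \eqref{k} and using $\om\ell_pm_0\ge1$, we get $k\le2K'$. Conversely, the expression in braces in \eqref{k} is at least $K'$ if $x\ge p+\ell_p$, and at least $1/2$ if $x\le p+1/\om$. In the remaining case put $\ell=x-p$, so that $x-x_\om\le2\ell$. Then
$$
\big(m_0-m_0(\ell)\big)^2\le\frac{m_0m_2}{(\om\ell)^2}\le\frac4{(\om\ell)^2},
\qquad\text{so}\qquad K'\le\int_0^xq+\frac4{\om(x-x_\om)} .
$$
Hence $\min\{1,k\}\asymp\min\{1,K_1\}$, which proves \eqref{k}.

\medskip
(a) Put $B(x)=\int_0^xb$. Suppose $b^2\le CB$. Letting $x\downarrow x_\om$ gives $\om^{-2}\le CB(x_\om)$. So $K_1\ge\om^2B(x_\om)/2\ge1/(2C)$, and $M$ is bounded.

Conversely, suppose $b(y_n)^2=A_n^4B(y_n)$ with $A_n\to\infty$. Then $y_n\to0$. Take $\om=A_n/b(y_n)$, which tends to infinity and satisfies $x_\om\le y_n$. Choosing $x=y_n+A_n^{1/2}/\om$ in \eqref{k} gives
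$$
k(\om)\le\om^2B(y_n)+\frac{A_n^{1/2}}{\om b(y_n)}+A_n^{-1/2}=A_n^{-2}+2A_n^{-1/2}\to0 .
$$
So $M$ is unbounded.

\medskip
(b) The assumptions make $b$ continuous on $(0,1]$. The function $b(x)/x$ is strictly decreasing and tends to infinity as $x\to0$. Parametrize large frequencies by $\om=b(\xi)/\xi^2$ with $\xi$ small. Then $\om b(\xi/2)\ge\frac12(b(\xi)/\xi)^2>1$. So $x_\om\le\xi/2$, and $q\asymp1/b(\xi)$ on $(\xi/2,\xi)$. Also $q(x)\le(\xi/x)^\alpha/b(\xi)$ for $0<x<\xi$. It follows that
$$\int_0^\xi q\asymp\frac\xi{b(\xi)}=\frac1{\om\xi},$$
and hence $M(\om)\asymp b(\xi)/\xi$ by \eqref{k}.

Put $\tau=t\xi/b(\xi)$, so that $1/\om=\tau\xi/t$. By \eqref{law}, it suffices to show that $\sup_\xi\xi\tau e^{-c\tau}\asymp y_t$ for every fixed $c>0$. For the lower bound take $\xi=y_t$, where $\tau=1$. The upper bound is clear for $\xi\le y_t$. For $\xi\ge y_t$ it follows from $\xi\le y_t\tau^{1/(1-\alpha)}$.

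\medskip
(c) This $b$ is increasing on $(0,1]$. Put $L=\log\om$. Then $x_\om\asymp\om^{-1}L^{-\gamma}$, so $\int_0^{x_\om}q\lesssim L^{-\gamma}$. On $(x_\om,L^\gamma/\om)$ we have $q\asymp x^{-1}L^{-\gamma}$. Hence
$$\int_0^xq\asymp L^{-\gamma}\log L\qquad\text{for }1/\om\le x\le L^\gamma/\om .$$
The second term in \eqref{k} is at least $1$ for $x\le1/\om$, and is $\asymp L^{-\gamma}$ at $x=L^\gamma/\om$. Thus $M(\om)\asymp L^\gamma/\log L$, and
$$
-\log\Phi(t)\asymp\inf_{L\ge\log\om_0}\big(L+tL^{-\gamma}\log L\big)\asymp(t\log t)^{\frac1{1+\gamma}} .
$$
The claim follows from \eqref{law}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-rough}]
Since $b\ge cx$ on $(0,1]$, conditions (H1)--(H2) hold, and the free end satisfies $p\asymp1/\om$. By Lemma \ref{l-geom}(i),
$$(s+1/\om)^{-\alpha}\lesssim q^p(s)\lesssim s^{-\beta}.$$
Write $\kappa=\kappa_p$ and $s_*=m_2/(\om m_1)\le\ell_p$. From $m_1^2\le m_0m_2$ we get $m_2\le\om^2s_*^2m_0$. In particular $\om s_*\ge1/2$. The minimizer in \eqref{kappa} is $1/s_*$. Using this and Lemma \ref{l-geom}(iii), we find
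$$
s_*^{1-\alpha}\lesssim\int_0^{s_*/2}q^p\le4\kappa,\qquad\int_{s_*/2}^{\ell_p}q^p\lesssim\om^{-1/2}s_*^{-\beta/2}.
$$
Therefore
$$
1\le\kappa\,\om^2s_*^2m_0\lesssim\om^2\kappa^2s_*^2+\om^{3/2}\kappa\,s_*^{2-\beta/2}
\lesssim\big(\om\kappa^{\frac{2-\alpha}{1-\alpha}}\big)^2+(\om\kappa^\gamma)^{3/2}.
$$
As $\gamma\le\frac{2-\alpha}{1-\alpha}$, this gives $\kappa\gtrsim\om^{-1/\gamma}$. So $M\lesssim\om^{1/\gamma}$, and \eqref{law} gives the upper bound.

For the example, let $a_1=1/4$ and $a_{n+1}=a_n^3$. Put $b=x^\beta$ on $\bigcup_n[a_n,2a_n]$, and $b=x^\alpha$ on the rest of $(0,1]$. For large $n$ set
$$a=a_n,\qquad\om=a^{-(6-2\alpha-\beta)/3},\qquad w=(a^\beta/\om)^{1/2}.$$
Then $a^{\beta-2}\le\om\le a^{-2}$ and $\om a\to\infty$. So $w\le a$ and $p\le a/2$. Moreover,
$$\int_0^aq\le\om a_{n+1}+\int_0^ax^{-\alpha}dx\lesssim a^{1-\alpha},\qquad q\asymp a^{-\beta}\ \text{ on }(a,a+w).$$
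If $p+\ell_p\ge a+w$, then $1/\kappa=m_2\gtrsim\om^2a^{2-\beta}w=a^{\alpha-1}$. Otherwise, choosing $\tau=1/(a-p)$ in \eqref{kappa} gives
$$\kappa\lesssim a^{1-\alpha}+w^3a^{-2-\beta}=2a^{1-\alpha}.$$
In both cases $K_1\lesssim a^{1-\alpha}=\om^{-1/\gamma}$, so $M(\om)\gtrsim\om^{1/\gamma}$. At the time $t=\om^{1/\gamma}$, the lower bound in \eqref{law} gives $\|e^{t\cA}\cA^{-1}\|\gtrsim1/\om=t^{-\gamma}$.
\end{proof}

\section{Conclusion}

For bounded coefficients satisfying (H1)--(H2), the decay of \eqref{system} is determined by the lifetime \eqref{M}, up to the constants in \eqref{law}. The table lists the resulting rates for coefficients that vanish on $[-1,0]$.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|}
\hline
$b(x)$ on $(0,1]$ & decay of $\|e^{t\cA}\cA^{-1}\|$\\ \hline
$b\asymp x^\alpha$, $0\le\alpha<1$ & optimal rate $t^{-\frac{2-\alpha}{1-\alpha}}$\\ \hline
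$x(\gamma+\log\frac1x)^\gamma$, $\gamma>0$ & $e^{-\eta(t)}$ with $\eta(t)\asymp(t\log t)^{\frac1{1+\gamma}}$\\ \hline
positive, bounded, nondecreasing & exponential stability iff $b^2\lesssim\int_0^xb$\\ \hline
$x^\beta\lesssim b\lesssim x^\alpha$, $0\le\alpha<\beta\le1$ & worst rate in the class $t^{-\frac{6-2\alpha-\beta}{3(1-\alpha)}}$\\ \hline
\end{tabular}
\end{center}

Two questions are not settled here. First, we do not identify the best constants multiplying $t$ in \eqref{law}. They do not affect polynomial rates, but they matter for faster ones. Second, our proof needs the set $\Omega$ to be viscous throughout, and the number of elastic intervals to stay bounded. We do not know an explicit formula for the decay when (H1) or (H2) fails.

\end{document}
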